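# The Critical Dimension of Constrained Least Squares: A Directional Smoothness Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when empirical risk minimization (ERM) over a bounded convex class can be improved at every regression function simultaneously, in agnostic least squares with Gaussian noise. Without constraints this is Stein's paradox, which begins in dimension three. Under compact constraints, ERM has been conjectured to be admissible in every dimension.
***Methodology/results:*** We show that the critical dimension is governed by the smoothness of the linear optimization oracle of the class, viewed as a function of direction. For each $\alpha>0$, ERM is admissible over every convex body in $\mathbb R^d$ with a $C^\alpha$ oracle if and only if $d\le5+2\alpha$. We also classify all $\ell_p$ balls with $1<p<\infty$. Let $q=p/(p-1)$. If $q$ is an even integer, ERM is admissible in every dimension. Otherwise it is admissible if and only if $d\le\min\{3q+2,\,2q+6\}$.
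***Implications:*** Every integer from six onward is the critical dimension of some $\ell_p$ constraint. The threshold does not depend on the radius, the noise level or the sample size.

## 1. Introduction

Empirical risk minimization is the default way to select a hypothesis from a class. A minimal requirement on such a default is *admissibility*: no other learner should be at least as good on every problem and strictly better on some. Unconstrained least squares fails this test in dimension three and above (Stein 1956).

In practice the class is usually bounded by a norm constraint, and the truth need not belong to it. This changes the problem. When the data lie far from the class, the fitted hypothesis depends mainly on their direction, so shrinking their length achieves little. Basu et al. (2021) proved that ERM is admissible over Euclidean balls in every dimension and over boxes in dimension at most four. They conjectured that any compact constraint removes the paradox. We study the quantitative form of their problem:

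***Given a constraint, in which dimension does Stein's paradox return, and what property of the constraint determines that dimension?***

Our contributions are the following.

- We prove a sharp law relating smoothness to dimension (Theorem 1). Each derivative of the optimization oracle guarantees admissibility for exactly two more dimensions.
- We decide admissibility over the $\ell_p$ ball for every $1<p<\infty$ and every dimension, including the boundary cases (Theorem 2).
- It follows that the conjecture fails for all but countably many $\ell_p$ norms. No fixed finite amount of oracle smoothness repairs it.

Section 2 states these results and a criterion for admissibility. Section 3 gives a criterion for the existence of a better learner. Section 4 verifies both criteria and derives the theorems. Section 5 concludes, and the remaining proofs are in the appendix.

### 1.1. Admissibility in Agnostic Least Squares

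We observe $X\sim N(\mu,\mathrm{Id})$, where $\mu\in\mathbb R^d$ is unrestricted. The class $S\subset\mathbb R^d$ is a convex body, that is, a compact convex set with nonempty interior. A *learner* is a measurable map $\delta:\mathbb R^d\to S$. Its excess risk is
$$\tfrac12\mathbb E|\delta(X)-\mu|^2-\tfrac12\min_{w\in S}|w-\mu|^2 .$$
ERM is the Euclidean projection $\Pi$ onto $S$.

Let $\Delta(\mu,\delta)$ be the excess risk of $\delta$ minus that of $\Pi$. ERM is *inadmissible* if some $\delta$ has $\Delta(\mu,\delta)\le0$ for all $\mu$, with strict inequality for some $\mu$. By convexity, randomized learners need not be considered.

Write $u(x)=x-\Pi(x)$ and $t(x)=|u(x)|$. The maps $\Pi$ and $u$ are 1-Lipschitz, and $\nabla(t^2/2)=u$. Also $\Pi=\nabla\psi$, where $\psi(x)=\max_{w\in S}\{x\cdot w-|w|^2/2\}$. The empirical suboptimality of $w\in S$ is
$$c(x,w)=\tfrac12|x-w|^2-\tfrac12t(x)^2=-u(x)\cdot(w-\Pi(x))+\tfrac12|w-\Pi(x)|^2. \tag{1}$$
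Both terms on the right are nonnegative.

Let $G$ denote convolution with the standard Gaussian density $\varphi$. Let $\pi$ be a finite measure with a finite first moment, and put $m=G\pi$ and $g=\delta-\Pi$. The difference of the two losses is $c(x,\delta)+(x-\mu)\cdot g$, so
$$\int\Delta(\mu,\delta)\,d\pi(\mu)=\int\big(c(x,\delta(x))\,m(x)-g(x)\cdot\nabla m(x)\big)\,dx. \tag{2}$$

We write $\langle x\rangle=1+|x|$ and $z^{[s]}=\operatorname{sgn}(z)|z|^s$. The letters $K$ and $\kappa$ denote large and small positive constants that may change from line to line. They may depend on $S$ and on fixed exponents, but never on the prior.

### 1.2. Application Example: Norm-Constrained Regression

Suppose we observe an arbitrary vector in $\mathbb R^n$ corrupted by independent Gaussian noise of known common variance. We fit the class $\{Mw:\|w\|_p\le a\}$, where the design matrix $M$ has rank $d$.

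Projecting onto the column space of $M$ and rescaling gives the model of Section 1.1. Once its mean is fixed, the orthogonal component of the data is independent randomization, so it does not affect admissibility. If the columns of $M$ are orthogonal and of equal length, then $S$ is an $\ell_p$ ball whose radius absorbs the noise level and the sample size.

### 1.3. Related Work

*Admissibility in stochastic optimization.* Davarnia and Cornuéjols (2017) studied shrinkage for sample average approximation. The closest work to ours is Basu et al. (2021). They prove admissibility for linear objectives over every compact set. For the quadratic objective considered here, they prove it for boxes with $d\le4$ and for Euclidean balls (their Theorems 1.2 and 1.3). They allow a general covariance matrix, whereas we treat the isotropic model that arises in least squares.

*Least squares over convex sets.* A separate literature assumes that $\mu\in S$. Donoho and Johnstone (1994) study minimax risk over $\ell_p$ balls in that setting. Chatterjee (2014) and Kur et al. (2023) show that ERM is admissible up to a constant factor. We study exact admissibility with an unrestricted mean.

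*Techniques.* Proving admissibility through a sequence of priors is due to Blyth (1951), and the converse principle to Stein (1955). Our energy estimates are in the spirit of Brown (1971). The differential inequality in Appendix A.1 follows Karlin (1958), and the priors there are built with the deconvolution iteration of van Cittert (1931). The new ingredient is a two-sided comparison between the possible gain over ERM and the error of approximating $\Pi$ locally by polynomials.

## 2. Critical Dimensions and Admissibility Guarantees

### 2.1. Motivation

Let $h(y)=\max_{w\in S}y\cdot w$. Throughout, $h$ is differentiable away from the origin. Its gradient $\nabla h(y)$ is the maximizer, and we call $\nabla h$ the *oracle* of $S$. We use the following standard fact.

**Fact 1 (The oracle depends only on direction).** For $s>0$, $\nabla h(sy)=\nabla h(y)$. For $x\notin S$, $\Pi(x)=\nabla h(u(x))$. If $|\theta|=1$ and $r>0$, the point $x=\nabla h(\theta)+r\theta$ has $u(x)=r\theta$.

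The following heuristic explains the exponents and is not used in the proofs. By (1) and (2), a competitor gains mainly through the component of $\nabla m$ tangent to the level sets of $t$. We would therefore like $m$ to be a function of $t$. However, $m$ is a Gaussian mixture and is smooth at unit scale, while $t$ need not be.

At distance $r$, a unit step changes the direction by about $1/r$. A $C^\alpha$ oracle thus leaves a nonsmooth remainder of size $r^{-\alpha}$ in $\Pi$. If $m$ decays on the scale $r$, this forces a tangential gradient of size $r^{-2-\alpha}$. The derivative of $\Pi$ has average size $1/r$ on a shell of volume $r^d$. The gain from the shell is therefore about $r^{d-5-2\alpha}$.

### 2.2. Main Results

**Definition 1 (Directional smoothness).** For $\alpha>0$, the body $S$ has a *$C^\alpha$ oracle* if $\nabla h$, restricted to the unit sphere, has derivatives of order $\lceil\alpha\rceil-1$ that are Hölder continuous with exponent $\alpha-\lceil\alpha\rceil+1$.

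**Theorem 1 (Smoothness and dimension).** *Let $\alpha>0$. ERM is admissible over every convex body in $\mathbb R^d$ with a $C^\alpha$ oracle if and only if $d\le5+2\alpha$.*

**Theorem 2 (Classification of $\ell_p$ balls).** *Let $S=\{w\in\mathbb R^d:\|w\|_p\le a\}$, where $a>0$ and $1<p<\infty$, and let $q=p/(p-1)$.*

1. *If $q$ is an even integer, ERM is admissible for every $d$.*
2. *Otherwise, ERM is admissible if and only if $d\le\min\{3q+2,\,2q+6\}$.*

The first dimension in which ERM is inadmissible is not monotone in $p$:

| $p$ | $5/4$ | $4/3$ | $3/2$ | $2$ | $(2,5/2]$ | $(5/2,4]$ | $(4,\infty)$ |
|---|---|---|---|---|---|---|---|
| First inadmissible $d$ | 17 | none | 12 | none | 8 | 7 | 6 |

For a general design in Section 1.2, the support function on the column space is $a\|M^\top y\|_q$. Its oracle is $C^{q-1}$, and it is infinitely differentiable when $q$ is an even integer. Theorem 1 gives the following.

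**Corollary 1.** *For every design of rank $d$, $\ell_p$-constrained least squares is admissible if $d\le2q+3$ or if $q$ is an even integer.*

### 2.3. A Criterion for Admissibility

In this subsection $r=|x|$ is large.

**Definition 2 (Local approximability).** A family of functions $F_x(v)$ is *$b$-approximable* if for each fixed $L$ there is a constant $K$ with the following property. For all large $r$, some polynomial $P_x$ of degree at most $K$ satisfies
$$|F_x(v)-P_x(v)|\le K\,b(x)\langle v\rangle^K\qquad\text{for }|v|\le L\log r.$$

Let $V_j(x,s)=\psi(x+se_j)+\psi(x-se_j)-2\psi(x)$. This quantity is nonnegative and nondecreasing in $s\ge0$.

**Condition 1.** There are measurable weights $b_1,\dots,b_d$ with $r^{-K}\le b_j\le1$ and $b_i\le Krb_j$ for all $i,j$, such that:

(a) each family $v\mapsto\Pi_j(x+v)$ is $b_j$-approximable;

(b) for all large $R$ and all $0<s\le1$,
$$\sum_j\int_{R\le|x|<2R}V_j(x,sb_j(x))\,dx\le Ks^2R^4\log R.$$

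**Proposition 1.** *Under Condition 1, ERM is admissible.*

## 3. Comparison with Competing Learners

We next give conditions under which another learner dominates ERM. In this section $r=t(x)$. Both conditions must hold for every sufficiently small fixed $\eta>0$ and all large $r$.

The first condition says that the boundary of $S$ is at most polynomially curved at enough points.

**Condition 2.** There is a constant $C\ge1$ such that every ball $B(x,r^{-\eta})$ contains a ball of radius $\kappa r^{-\eta}$ whose points $x'$ satisfy
$$\operatorname{dist}(\Pi(x')+T,S)\le r^C|T|^2\qquad\text{for all }T\perp u(x')\text{ with }|T|\le r^{-C}.$$

The second condition describes a family of normal rays near which $\Pi$ is rough. Here $D$ is the dimension of the family, $\rho>0$ is the order of roughness, and $\sigma\ge0$ measures the cost of moving along the boundary.

Let $J\subset[-1,1]$ be a finite union of nondegenerate closed intervals. A continuous function $\Phi$ is *nonrational on $J$* if the identity $Q_1+\Phi Q_2=0$ on $J$, with $Q_1,Q_2$ polynomials, forces $Q_1=Q_2=0$.

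**Condition 3 (with exponents $D,\rho,\sigma$).** There are such a set $J$, a function $\Phi$ nonrational on $J$, and a probability measure $\nu$ on the unit sphere that gives mass at most $Ks^D$ to every ball of radius $s$. For each $\theta\in\operatorname{supp}\nu$ and $x=\nabla h(\theta)+r\theta$, there are

- a length $\ell\asymp r^{-\eta}$,
- a point $x_0$ with $|x_0-x|\le K\ell$, and
- unit vectors $e$ and $v$ with $v\perp\theta$,

such that the following holds uniformly over
$$x'=y+\ell ze,\qquad y\in x_0+e^\perp,\quad|y-x_0|\le\ell,\quad z\in J.$$

(a) With $\tau=(\ell/r)^\rho$,
$$v\cdot\Pi(x')=P_1(z)+\tau\big(\lambda\Phi(z)+o(1)\big),\qquad\theta\cdot\Pi(x')=P_2(z)+O(\tau).$$
Here $P_1,P_2$ are polynomials of bounded degree and $|\lambda|\asymp1$. They may depend on $r,\theta,y$.

(b) The vector $T=\big((u(x')\cdot\theta)v-(u(x')\cdot v)\theta\big)/r$, which is orthogonal to $u(x')$, satisfies
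$$\operatorname{dist}(\Pi(x')+AT,S)\le KA^2r^{\sigma-1}\ell^{-\sigma}\qquad\text{for }|A|\le r^{-2-\rho}.$$

**Proposition 2.** *If Conditions 2 and 3 hold and $D>3+2\rho+\sigma$, then ERM is inadmissible.*

## 4. Justifications and Examples of the Conditions

### 4.1. Bodies with a Smooth Oracle

**Proposition 3.** *If $S$ has a $C^\alpha$ oracle and $d\le5+2\alpha$, then Condition 1 holds.*

**Proposition 4.** *Let $d\ge3$, $\alpha>0$, $\alpha_1=\min\{\alpha,1\}$ and $0<D_0<\alpha_1$. Some convex body with a $C^\alpha$ oracle satisfies Conditions 2 and 3 with $(D,\rho,\sigma)=(d-2+D_0,\alpha,\alpha_1)$.*

**Proof of Theorem 1.** For $d\le5+2\alpha$, apply Propositions 3 and 1. For $d>5+2\alpha$, choose $D_0$ so close to $\alpha_1$ that $d-2+D_0>3+2\alpha+\alpha_1$. Then apply Propositions 4 and 2. ∎

### 4.2. The $\ell_p$ Balls

Put $\gamma=q-1=1/(p-1)$. The oracle of the $\ell_p$ ball is
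$$\partial_jh(y)=a\,y_j^{[\gamma]}\,\|y\|_q^{-\gamma}. \tag{3}$$
Unless $q$ is an even integer, both factors are nonsmooth on the coordinate hyperplanes. They produce the two thresholds in Theorem 2.

**Proposition 5.** *If $d\le\min\{3q+2,2q+6\}$, the $\ell_p$ ball satisfies Condition 1.*

**Proposition 6.** *If $d\ge3$ and $q$ is not an even integer, the $\ell_p$ ball satisfies Condition 2. It satisfies Condition 3 both with exponents $(d-2,\gamma,\gamma)$ and with exponents $(d-2,q,1)$.*

**Proof of Theorem 2.** If $q$ is an even integer, the oracle is $C^\alpha$ for every $\alpha$, and Theorem 1 applies. Otherwise, Propositions 5 and 1 give admissibility in the stated range. Propositions 6 and 2 give inadmissibility when $d>5+3\gamma=3q+2$, and also when $d>2q+6$. ∎

## 5. Conclusion

The dimension in which Stein's paradox returns under a bounded constraint depends on how smoothly the optimal decision varies with direction. We have determined this dimension for every Hölder class of oracles and for every $\ell_p$ ball with $1<p<\infty$.

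The dominating learners come from a minimax argument. We do not give them in closed form, and we do not claim that the improvement is large. Explicit constructions, and the exact thresholds for nonorthogonal designs, are left for future work.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

We construct priors whose marginals are almost functions of $t$. We first record three rules for approximability. Here $r=|x|$, and all weights are at least $r^{-K}$.

**Lemma 1.**

(i) *If $F_i$ is $b_i$-approximable, $|F_i|\le M_i$ and $b_i\le KM_i$ for $i=1,2$, then $F_1F_2$ is $(M_2b_1+M_1b_2)$-approximable.*

(ii) *If $F$ is $b$-approximable, $b\le K$ and $|F(v)|\le K\langle v\rangle/r$, then $(1+F)^s$ is $b$-approximable for each fixed real $s$.*

(iii) *Suppose that the oracle is Lipschitz on the sphere, $b_j\le K/r$, and $b_i\le Krb_j$. If each $v\mapsto\partial_jh(u(x)+v)$ is $b_j$-approximable, then so is each $v\mapsto\Pi_j(x+v)$.*

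**Proof.** For (i), multiply the two polynomials. For (ii), expand $(1+F)^s$ to a fixed order $n$ with $r^{-n}\le b$, and apply (i) to the powers of $F$.

For (iii), let $u=u(x)$, $b=\max_jb_j$ and $Y(v)=\Pi(x+v)-\Pi(x)$. By Fact 1,
$$Y=\nabla h(u+v-Y)-\nabla h(u).$$
Near $u$ the oracle is $K/r$-Lipschitz, so $|Y|\le K\langle v\rangle/r$. Let $P$ be the polynomial map approximating $\nabla h(u+\cdot)-\nabla h(u)$. Define $Q_0=0$ and $Q_{i+1}(v)=P(v-Q_i(v))$. Whenever $|Q_i|\le1$,
$$|Y_j-Q_{i+1,j}|\le(K/r)|Y-Q_i|+Kb_j\langle v\rangle^K.$$
By induction, $|Y-Q_i|\le K(r^{-i-1}+b)\langle v\rangle^K$ for each fixed $i$. This also keeps $|Q_i|\le1$ on $|v|\le L\log r$. After a bounded number of steps, the error in coordinate $j$ is at most $K(b/r+b_j)\langle v\rangle^K\le Kb_j\langle v\rangle^K$. ∎

**Proof of Proposition 1.** Suppose $\Delta(\cdot,\delta)\le0$, and write $c=c(x,\delta(x))$. By (1), it suffices to show that $c=0$ almost everywhere.

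*Step 1: the priors.* For large $R$, let $f=(1+t^2/R^2)^{-k}$ with $k=d+2$. For a large fixed integer $N$, define the density
$$\pi=\sum_{i=0}^{N-1}(\mathrm{Id}-G)^if,\qquad\text{so that}\qquad m=G\pi=f-(\mathrm{Id}-G)^Nf.$$
For $i\ge1$, the operator $(\mathrm{Id}-G)^i$ is convolution with a signed measure that has total mass zero and Gaussian tails. Since $|\nabla\log f|\le k/R$, it follows that $|(\mathrm{Id}-G)^if|\le Kf/R$. Thus $\pi$ and $m$ both lie between $f/2$ and $2f$ for large $R$. By (1),
$$g\cdot\nabla f=-\frac{2kf\,u\cdot g}{R^2+t^2}\le\frac{2k}{R^2}\,cf. \tag{4}$$

*Step 2: the deconvolution error.* We have
$$\partial_jf(x+v)=-\frac{2kf(x)}{R^2+t(x)^2}\,(1+\vartheta(v))^{-k-1}u_j(x+v),$$
where
$$\vartheta(v)=\frac{t(x+v)^2-t(x)^2}{R^2+t(x)^2}=\frac{2\int_0^1u(x+sv)\cdot v\,ds}{R^2+t(x)^2}.$$
Let $b=\max_jb_j$. On the window of Definition 2, $|\vartheta|\le K\langle v\rangle/r$, and $\vartheta$ is $(b/r^2)$-approximable by Condition 1(a). By Lemma 1, the product $(1+\vartheta)^{-k-1}u_j(x+v)$ is $(b/r+b_j)$-approximable, hence $b_j$-approximable. All constants are uniform in $R\ge1$.

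The operator $\mathrm{Id}-G$ lowers the degree of a polynomial by two. We choose $N$ so that $(\mathrm{Id}-G)^N$ annihilates the approximating polynomial.

The product is at most $Kr\langle v\rangle^K$ for all $v$, because $R^2+t(x)^2\le K\langle v\rangle^2(R^2+t(x+v)^2)$. The polynomial obeys the same bound, because it has bounded degree and is $O(r)$ on the unit ball. The region $|v|>\log r$ therefore contributes less than any fixed power of $1/r$. Hence, for $|x|$ larger than some $r_0$,
$$|(\mathrm{Id}-G)^N\partial_jf|\le KR^{-2}b_jf. \tag{5}$$
For $|x|\le r_0$ the left side is at most $KR^{-2}$, since $|\nabla f(y)|\le KR^{-2}\langle y\rangle$.

Put $Z(R)=\int cf$. Combining (2), (4) and (5) gives, for large $R$,
$$Z(R)\le KR^{-2}\Big(1+\sum_j\int_{|x|\ge r_0}|g_j|\,b_jf\Big). \tag{6}$$

*Step 3: a differential inequality.* The definition of $\psi$ gives
$$\psi(x+v)\ge\psi(x)-c+v\cdot\delta(x),\qquad\psi(x-v)\ge\psi(x)-v\cdot\Pi(x).$$
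Adding these with $v=\pm se_j$ yields $s|g_j|\le c+V_j(x,s)$.

Let $r_i=2^ir_0$, and let $c_i$ be the integral of $c$ over the shell $r_i\le|x|<2r_i$. Apply the last inequality with step $sb_j$, use Condition 1(b), and optimize over $s\in(0,1]$. This gives
$$\sum_j\int_{\text{shell }i}|g_j|\,b_j\le Kc_i+Kr_i^2\sqrt{c_i\log r_i}.$$
On this shell $f\asymp f_i:=(1+r_i^2/R^2)^{-k}$. Moreover,
$$RZ'(R)=2k\int\frac{cf\,t^2}{R^2+t^2}\ge\kappa\sum_ic_if_i\min\{1,r_i^2/R^2\}.$$
In (6), the terms $Kc_i$ are absorbed by the left side. For the remaining terms, use Cauchy–Schwarz together with
$$\sum_if_i\max\{r_i^2/R^2,\,r_i^4/R^4\}\log r_i\le K\log R.$$
We obtain
$$Z(R)\le KR^{-2}+K\sqrt{R\log R\;Z'(R)}.$$

The function $Z$ is nondecreasing. If it is not identically zero, then $Z'/Z^2\ge\kappa/(R\log R)$ for all large $R$. The left side has a finite integral at infinity and the right side does not. Hence $Z\equiv0$. ∎

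### A.2. Proof of Proposition 2

Let $\pi$ be a nonzero measure with finite support and let $m=G\pi$. Define
$$\Gamma(x)=\max_{w\in S}\big\{(w-\Pi(x))\cdot\nabla m(x)-c(x,w)m(x)\big\}\ge0,\qquad\mathcal G=\int\Gamma .$$
The maximum is attained by the learner $\delta_\pi(x)=\Pi(x+\nabla m/m)$. By (2), $\int\Delta(\mu,\delta_\pi)\,d\pi=-\mathcal G$. We will prove
$$\mathcal G\ge\kappa\,\pi(\{0\}), \tag{7}$$
and then deduce inadmissibility.

Fix $\zeta\in(0,1)$ with $D\ge3+2\rho+\sigma+3\zeta$. Then fix a small $\eta$ with $\eta(d+\rho+\sigma)\le\zeta/2$. Put
$$\beta=C+2d+6,\qquad W=\int\langle\mu\rangle^{-\beta}d\pi.$$
Below, $r=t(x)$ is large. The symbol $\mathcal N$ denotes a term bounded by $K_Lr^{-L}W$ for every $L$.

*Step 1: local estimates.* For $|x'-x|\le Kr^{-\eta}$ and fixed $j\ge0$,
$$|\nabla^jm(x')|\le K(\log r)^jm(x)+\mathcal N. \tag{8}$$
Indeed, an atom with $|\mu-x|\le\log r$ has $\varphi(x'-\mu)\le2\varphi(x-\mu)$, and differentiation contributes a factor $K(\log r)^j$. For every other atom,
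$$|\nabla^j\varphi(x'-\mu)|\le Ke^{-|x-\mu|^2/4}\le K_Lr^{-L}\langle\mu\rangle^{-\beta}.$$
Let $P$ be the Taylor polynomial of $\nabla m$ at $x$, of sufficiently large fixed degree. By (8), on the same ball,
$$|\nabla m-P|\le r^{-\rho-4}m(x)+\mathcal N. \tag{9}$$

Next suppose that $T\perp u(x')$, $|T|\le2$, $0<A\le1$ and $\operatorname{dist}(\Pi(x')\pm AT,S)\le\Lambda A^2$. Let $w$ be the projection of $\Pi(x')\pm AT$ onto $S$. By (1), $c(x',w)\le KA^2(1+r\Lambda)$. Using $w$ with the favorable sign in the definition of $\Gamma$ gives
$$|T\cdot\nabla m(x')|\le\Gamma(x')/A+KA(1+r\Lambda)\big(m(x')+|\nabla m(x')|\big). \tag{10}$$

*Step 2: variation along a level set.* Let $T_0\perp u(x)$ be a unit vector. On the small ball of Condition 2, the projection of $T_0$ onto $u(x')^\perp$ differs from $T_0$ by at most $Kr^{-1-\eta}$. Apply (10) to this projection with $\Lambda=r^C$ and $A=r^{-C-4}$. Together with (8) and (9), this gives
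$$|T_0\cdot P(x')|\le r^{C+4}\Gamma(x')+Kr^{-1-\eta/2}m(x)+\mathcal N.$$
Average over the small ball. After rescaling by $r^{-\eta}$, equivalence of norms on polynomials of bounded degree yields
$$|T_0\cdot\nabla m(x)|\le Kr^{C+d+4}\mathcal G+Kr^{-1-\eta/2}m(x)+\mathcal N.$$
Any two points of the convex hypersurface $\{t=r\}$ are joined within it by a path of length at most $Kr$. Integrate along such a path and absorb the middle term. For large $r$,
$$\max_{t=r}m\le2\min_{t=r}m+Kr^{C+d+5}\mathcal G+\mathcal N. \tag{11}$$

*Step 3: variation along a rough ray.* Take $x=\nabla h(\theta)+r\theta$ and the objects of Condition 3. For fixed $y$, regard $P_v=v\cdot P$ and $P_\theta=\theta\cdot P$ as polynomials in $z$. Let $\|\cdot\|$ be the supremum norm on $[-1,1]$.

Since $u(x')=x'-\Pi(x')$, Condition 3(a) gives
$$r\,T\cdot P=Q+\tau(\lambda\Phi+o(1))P_\theta+O(\tau)P_v,$$
where $Q$ is a polynomial of bounded degree. Because $\Phi$ is nonrational, $\int_J|Q_1+\Phi Q_2|$ is a norm on pairs of polynomials of bounded degree. Hence
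$$\int_Jr|T\cdot P|\,dz\ge\kappa\tau\|P_\theta\|-K\tau\|P_v\|.$$
Since $u(x')=r\theta+O(1)$ and $v\perp\theta$, we also have
$$\int_Jr|T\cdot P|\,dz\ge\kappa r\|P_v\|-K\|P_\theta\|.$$
Use the first bound if $\|P_v\|\le r^{-1/2}\|P_\theta\|$, and the second otherwise. In both cases the integral is at least $\kappa\tau\|P_\theta\|$.

Let $U\subset B(x,K\ell)$ be the set of points $x'$ in Condition 3. Integrating over $y$ and using equivalence of norms again,
$$\int_U|T\cdot P|\,dx'\ge\kappa\,\ell^d\tau r^{-1}|\theta\cdot\nabla m(x)|.$$
Now apply (8), (9) and (10), with $A=r^{-2-\rho-\sigma-\zeta}$ and $\Lambda=Kr^{\sigma-1}\ell^{-\sigma}$. We have $r/(\ell^d\tau)\le Kr^{1+\rho+\eta(d+\rho)}$. The choices of $\zeta$ and $\eta$ then give
$$|\theta\cdot\nabla m(x)|\le Kr^{D-\zeta}\int_{B(x,1)}\Gamma+Kr^{-1-\zeta/4}m(x)+\mathcal N. \tag{12}$$

*Step 4: integration.* For a large $r_0$, define
$$\bar m(r)=\int m(\nabla h(\theta)+r\theta)\,d\nu(\theta),\qquad\mathcal I=\int_{r_0}^\infty r^{\zeta-1}\bar m(r)\,dr.$$
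The integral $\mathcal I$ is finite because $m$ has Gaussian decay. Integration by parts gives $\zeta\mathcal I\le\int_{r_0}^\infty r^\zeta|\bar m'|\,dr$.

Fix $x'$. If $|\nabla h(\theta)+r\theta-x'|\le1$, then $|r\theta-u(x')|\le1$, because $u$ is 1-Lipschitz. Such pairs $(r,\theta)$ have $dr\,d\nu$-measure at most $K\,t(x')^{-D}$. Thus (12) and Fubini's theorem give
$$\zeta\mathcal I\le K\mathcal G+Kr_0^{-\zeta/4}\mathcal I+KW/r_0.$$
By (11) and the coarea formula,
$$W\le K\int\langle x\rangle^{-\beta}m\le K\int_{t\le r_0}m+K\mathcal I+K\mathcal G+KW/r_0.$$
These constants do not depend on $r_0$. Fixing $r_0$ large enough, we conclude that
$$W+\mathcal I\le K\Big(\mathcal G+\int_{t\le r_0}m\Big). \tag{13}$$

*Step 5: proof of (7).* It suffices to show $\mathcal G\ge\kappa\int_{t\le r_0}m$. If this fails, there are priors $\pi_i$ with $\int_{t\le r_0}m_i=1$ and $\mathcal G_i\to0$. By (13), $W_i$ and $\mathcal I_i$ are bounded.

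Along a subsequence, $\pi_i$ converges vaguely to a measure $\pi_\infty$ of polynomial growth. Then $m_i$ and $\nabla m_i$ converge locally uniformly to $m_\infty=G\pi_\infty$ and its gradient. The function $m_\infty$ is real analytic and nonzero.

On a fixed closed ball $B_0$ in the interior of $S$, we have $\Gamma_i\ge A|\nabla m_i|-A^2m_i/2$ for all small $A>0$. Integrate over $B_0$, let $i\to\infty$, and then let $A\to0$. This shows that $\nabla m_\infty=0$ on $B_0$. By analyticity, $m_\infty$ is a positive constant. Fatou's lemma then gives $\mathcal I_i\to\infty$, a contradiction.

*Step 6: a dominating learner.* The learners form a closed, bounded, convex subset of $L^2(\varphi;\mathbb R^d)$, which is therefore weakly compact. With $\kappa$ as in (7), put
$$F_\mu(\delta)=\Delta(\mu,\delta)+\kappa\mathbf 1\{\mu=0\}.$$
Each $F_\mu$ is convex. It is norm continuous because $\varphi(\cdot-\mu)/\varphi\in L^2(\varphi)$. Hence it is weakly lower semicontinuous.

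By (7), $\min_\delta\int F_\mu(\delta)\,d\pi\le0$ for every probability measure $\pi$ with finite support. Fix a finite set of means. The minimax theorem (Fan 1953) lets us exchange the minimum over $\delta$ with the maximum over priors on that set. So a single learner has $F_\mu\le0$ at all of these means.

By weak compactness, some learner has $F_\mu\le0$ for every $\mu\in\mathbb R^d$. It is never worse than ERM and is strictly better at $\mu=0$. ∎

### A.3. Other Proofs

**Proof of Proposition 3.** Take $b_j=|x|^{-\alpha}$. By Fact 1, the Taylor polynomial of $\nabla h$ at $y$ of degree $\lceil\alpha\rceil-1$ has error at most $K(|v|/|y|)^\alpha$ at $y+v$, for $|v|\le|y|/2$.

For $\alpha\le1$ this polynomial is constant. Condition 1(a) then follows because $\Pi=\nabla h\circ u$ and $u$ is 1-Lipschitz. For $\alpha>1$ it follows from Lemma 1(iii).

On a line parallel to $e_j$, the function $\psi$ is convex and its derivative $\Pi_j$ has total variation at most $\operatorname{diam}S$. Hence $\int_{\mathbb R}V_j(x,s)\,dx_j\le s^2\operatorname{diam}S$. The sum in Condition 1(b) is therefore at most $Ks^2R^{d-1-2\alpha}\le Ks^2R^4$. ∎

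**Proof of Proposition 4.** *Construction.* Let $\mathcal C\subset[0,1]$ be the Cantor set of dimension $D_0$, obtained by repeatedly keeping the two end intervals of ratio $\lambda_0=2^{-1/D_0}$. Let $J=[0.2,0.3]\cup[0.6,0.7]$.

Choose a smooth $\chi_0\ge0$ supported in $(0,1)$, equal to 1 near the first interval of $J$ and to 2 near the second. The function $\Phi(z)=\int_0^z\chi_0$ is affine with different slopes on the two intervals, so it is nonrational on $J$. Define a convex function $F$ by $F(0)=F'(0)=0$ and
$$F''(\xi)=\sum_I|I|^{\alpha-1}\chi_0\Big(\frac{\xi-a_I}{|I|}\Big),$$
where $I$ ranges over the gaps of $\mathcal C$ and $a_I$ is the left endpoint of $I$.

We claim that $F'\in C^\alpha$. For $\alpha>1$, the summands are supported on disjoint intervals and have uniformly bounded $C^{\alpha-1}$ norms, which proves the claim. For $\alpha\le1$, consider an interval of length $s\le1$.

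- For each $i$ with $\lambda_0^i\le s$, it meets at most $K(s/\lambda_0^i)^{D_0}$ gaps of generation $i$. Each carries $F''$-mass at most $K\lambda_0^{i\alpha}$. Since $D_0<\alpha$, the total is at most $Ks^\alpha$.
- It meets at most $K$ gaps of earlier generations, and each contributes at most $Ks^\alpha$.

This proves the claim.

The function $H(y)=y_2F(y_1/y_2)$ is convex on $\{y_2>0\}$. Let $\chi\ge0$ be homogeneous of degree zero and smooth off the origin, with its support on the sphere contained in $\{y_2>0\}$. Take $\chi=1$ near the directions of $[0,1]\times\{1\}\times[0,1]^{d-2}$. Set
$$h(y)=|y|+\varepsilon\chi(y)H(y).$$
The Hessian of $\chi H$ is $\chi\nabla^2H\succeq0$ plus the symmetric matrix
$$\nabla\chi\nabla H^\top+\nabla H\nabla\chi^\top+H\nabla^2\chi.$$
This matrix is $O(1/|y|)$ and, by homogeneity, annihilates $y$. Thus $h-|y|/2$ is convex for small $\varepsilon$.

It follows that $h$ is the support function of a body $S=S'+B(0,1/2)$ with a $C^\alpha$ oracle. The inscribed balls give $\operatorname{dist}(\Pi+T,S)\le|T|^2$ for $T\perp u$. This proves Condition 2, and also Condition 3(b) when $\alpha\ge1$.

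*Roughness.* Let $\nu$ be the law of the direction of $(\xi,1,y_3,\dots,y_d)$. Here the coordinates are independent, $\xi$ follows the natural measure on $\mathcal C$, and the $y_i$ are uniform on $[0,1]$. This gives $D=d-2+D_0$.

Given $\theta$ and $r$, put $\xi_0=\theta_1/\theta_2$ and $n_0=\sqrt{1+\xi_0^2}$. Choose a gap $I$ with $|I|\asymp r^{-1-\eta}$ within distance $K|I|$ of $\xi_0$. Set
$$e=v=\frac{e_1-\xi_0e_2}{n_0},\qquad\ell=\frac{r\theta_2|I|}{n_0},\qquad x_0=x+\ell\,\frac{a_I-\xi_0}{|I|}\,e.$$
For $\eta<\alpha_1$ we have $\Pi(x')-\Pi(x)=O((\ell/r)^{\alpha_1})=o(\ell)$. Hence $u'=u(x')$ equals $r\theta+x'-x+o(\ell)$, and
$$\xi':=u_1'/u_2'=a_I+|I|(z+o(1)).$$
For a vector $p_0$ that depends only on $I$,
$$\nabla H(u')=p_0+\int_{a_I}^{\xi'}F''(s)(e_1-se_2)\,ds=p_0+|I|^\alpha\big(n_0\Phi(z)e+o(1)\big).$$
Here $|I|^\alpha\asymp\tau$.

Now $\Pi(x')=u'/|u'|+\varepsilon\nabla H(u')$. Therefore $u'/|u'|$ is the direction of $x'-\varepsilon\nabla H(u')$. This differs by $O(\tau/r)$ from the direction of $x'-\varepsilon p_0$. By Taylor expansion, the latter is a polynomial in $z$ of bounded degree up to an error $o(\tau)$. Condition 3(a) follows.

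*Cost when $\alpha<1$.* Let $\theta'=u'/|u'|$. Within distance $\kappa|I|$ of $\theta'$, the value $F''(y_1/y_2)$ is a constant $\Lambda\asymp(r/\ell)^{1-\alpha}$, and $1\le\Lambda\le r$. In that neighborhood the third derivatives of $h$ are $O(\Lambda)$.

On $\theta'^\perp$, the Hessian of $h$ at $\theta'$ is $\mathrm{Id}+\Lambda'e'e'^\top$. Here $\Lambda'\asymp\Lambda$, and $e'$ is the direction of $e_1-\xi'e_2$. Since $T\perp\theta'$ and $T=e'+O(1/r)$, the solution $\omega\perp\theta'$ of $\nabla^2h(\theta')\omega=AT$ satisfies $|\omega|\le K|A|/\Lambda=o(|I|)$. Thus
$$\nabla h(\theta'+\omega)=\Pi(x')+AT+O(A^2/\Lambda).$$
The left side belongs to $S$, and $1/\Lambda\le Kr^{\alpha-1}$. This is Condition 3(b) with $\sigma=\alpha$. ∎

**Proof of Proposition 5.** Here $r=|x|$, and $\langle u_j(x)\rangle\asymp\langle x_j\rangle$. Let $\omega(z)=|z|^{\gamma-1}$ if $\gamma<1$, and $\omega(z)=\langle z\rangle^{\gamma-1}$ if $\gamma\ge1$. We first show that
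$$|\Pi_j(x+v)-\Pi_j(x)|\le K|v|\,r^{-\gamma}\omega(x_j)\qquad\text{for }|v|\le1. \tag{14}$$
For $\gamma\ge1$ this follows from (3), since $u$ is 1-Lipschitz.

For $\gamma<1$, use the elementary bound $|(z+s)^{[\gamma]}-z^{[\gamma]}|\le K|s||z|^{\gamma-1}$. With (3), it proves (14) when $|u_j|\ge|x_j|/2$. Otherwise $|x_j|\le2|\Pi_j|\le K(|x_j|/r)^\gamma$. Then $r^{-\gamma}\omega(x_j)\ge\kappa$, and (14) holds because $\Pi$ is 1-Lipschitz.

Consequently $V_j(x,s)\le Ks^2r^{-\gamma}\omega(x_j)$ for $s\le1$.

*The case $\gamma<1$.* Take $b_j=r^{-\gamma}\langle x_j\rangle^{\gamma-1}$. We have $|(z+s)^{[\gamma]}-z^{[\gamma]}|\le K\langle s\rangle\langle z\rangle^{\gamma-1}$. By (3), Condition 1(a) holds with constant polynomials. The sum in Condition 1(b) is at most
$$Ks^2R^{d-1-3\gamma}\int_0^{2R}z^{\gamma-1}\langle z\rangle^{2\gamma-2}dz\le Ks^2R^{d-1-\min\{3\gamma,2\}}\log R.$$
Since $d\le5+3\gamma<8$, we also have $d\le7$. The exponent is therefore at most 4.

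*The case $\gamma\ge1$.* Take
$$b_j=r^{-\gamma}\langle x_j\rangle^{-q}+r^{-q}\sum_i\langle x_i\rangle^{-q}.$$
These weights satisfy $b_j\le K/r$ and $b_i\le Krb_j$.

Fix an integer $n\ge2q$. As functions of $s$, both $(z+s)^{[\gamma]}$ and $|z+s|^q$ are within $K\langle z\rangle^{-q}\langle s\rangle^n$ of a polynomial of degree less than $n$. For $|z|\le1$, use the zero polynomial. For $|z|>1$, use the Taylor polynomial at $s=0$. The bound then follows from Taylor's theorem when $|s|\le|z|/2$, and by bounding each term separately when $|s|>|z|/2$.

With $u=u(x)$, write
$$\partial_jh(u+v)=a\,\frac{(u_j+v_j)^{[\gamma]}}{\|u\|_q^\gamma}\,(1+\vartheta)^{-1/p},\qquad\vartheta=\frac{\|u+v\|_q^q}{\|u\|_q^q}-1.$$
By Lemma 1(i) and (ii), this is $b_j$-approximable. Lemma 1(iii) gives Condition 1(a).

Since $r^{-\gamma}\omega(x_j)\le K/r$, the sum in Condition 1(b) is at most
$$Ks^2R^{d-1}\big(R^{-3\gamma}+R^{-1-2q}\big).$$
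This is at most $Ks^2R^4$ because $d\le5+3\gamma$ and $d\le6+2q$. ∎

**Proof of Proposition 6.** Let $w\in\partial S$ have nonzero coordinates, and let $T$ be tangent at $w$ with $|T_i|\le|w_i|/2$. Expanding $\|w+T\|_p^p$ to second order and rescaling back to $S$ gives
$$\operatorname{dist}(w+T,S)\le K\sum_i|w_i|^{p-2}T_i^2. \tag{15}$$

Put $\ell=r^{-\eta}$, where $\eta<\min\{\gamma,1/\gamma\}$. Every ball $B(x,\ell)$ contains a ball of radius $\kappa\ell$ on which $|x_i'|\ge\kappa\ell$ for all $i$. There, either $|\Pi_i(x')|\ge\kappa\ell/2$, or $|u_i(x')|\ge\kappa\ell/2$ and (3) gives $|\Pi_i(x')|\ge\kappa(\ell/r)^\gamma$. So all coordinates of $\Pi(x')$ are at least a fixed power of $1/r$ in absolute value. Condition 2 follows from (15).

Let $\nu$ be uniform on a small closed cap of the equator $\{\theta_1=0\}$ on which $\theta_2,\dots,\theta_d$ are positive and not all equal. Then $D=d-2$. Take $x_0=x$, $e=e_1$ and $J=\{1/2\le|z|\le1\}$.

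Each base point $y$ has $y_1=0$. Write $w=\Pi(x')$ and $u=u(x')$. Let $\bar w$ and $\bar u$ be these vectors with the first coordinate set to zero. Since $|u_1|\le\ell$, (3) gives $w_1=o(\ell)$. Hence $u_1=\ell(z+o(1))$ and
$$w_1=(\ell/r)^\gamma\big(a\|\theta\|_q^{-\gamma}z^{[\gamma]}+o(1)\big). \tag{16}$$
Also by (3),
$$\bar w=\nabla h(\bar u)\big(1+|u_1|^q/\|\bar u\|_q^q\big)^{-1/p},\qquad\bar u=u(y)-(\bar w-\Pi(y)).$$
Within the hyperplane $e_1^\perp$, the oracle is $K/r$-Lipschitz near $r\theta$. Since $\Pi(y)=\nabla h(u(y))$, we obtain
$$\bar w-\Pi(y)=-(\ell/r)^q\Big(\frac{|z|^q}{p\|\theta\|_q^q}\nabla h(\theta)+o(1)\Big). \tag{17}$$

If a positive power of $z$ agrees with a rational function on $[1/2,1]$, its exponent is an integer and the rational function is that monomial. Comparing signs on $[-1,-1/2]$ shows that $z^{[\gamma]}$ and $|z|^q$ are both nonrational on $J$, because $q=\gamma+1$ is not an even integer.

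*Exponents $(d-2,\gamma,\gamma)$.* Take $v=e_1$ and $\Phi(z)=z^{[\gamma]}$. Condition 3(a) follows from (16) and (17). We have $T_1=O(1)$ and $|w_1|\asymp(\ell/r)^\gamma\gg|A|$. For $i\ge2$, we have $T_i=O(1/r)$ and $w_i\asymp1$. Since $\gamma(p-2)=1-\gamma$, (15) bounds the distance in Condition 3(b) by
$$KA^2\big((\ell/r)^{1-\gamma}+r^{-2}\big)\le KA^2r^{\gamma-1}\ell^{-\gamma}.$$

*Exponents $(d-2,q,1)$.* Since $\gamma\ne1$ and $\theta_2,\dots,\theta_d$ are not all equal, $\nabla h(\theta)$ is not parallel to $\theta$. Let $v$ be the direction of its component orthogonal to $\theta$. Then $v_1=0$ and $v\cdot\nabla h(\theta)\ge\kappa$ on the cap. Condition 3(a) follows from (17) with $\Phi(z)=|z|^q$. Here $T_1=0$, so (15) bounds the distance in Condition 3(b) by $KA^2$. ∎
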